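# Size-independent error bounds for mixed-integer recourse models with banded or planar recourse matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex approximations of a fixed two-stage mixed-integer recourse model become exact as the variability $\sigma$ of the right-hand side grows. We ask whether the required variability must increase with the number $m$ of second-stage constraints. We assume an integer recourse matrix with bounded row and column norms, bounded costs, and slack variables in every row. We construct convex approximations, called entropic approximations, from small subproblems. Suppose that the matrix is banded or planar, and that right-hand sides and optimal recourse actions are on average at most quasi-polynomial in $\sigma$. Then the error per constraint is $O(\log\log\sigma/(\log\sigma)^{1/4})$, uniformly in $m$. No convex approximation achieves $o(1/\log\sigma)$ on this class, and the shifted LP-relaxation and the generalized $\alpha$-approximations achieve no vanishing rate at all. Without the structure and magnitude conditions, variability polynomial in $m$ suffices for any fixed error per constraint, whereas variability of order $\sqrt m$ can be insufficient.

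## 1 Introduction

We study the two-stage mixed-integer recourse (MIR) model

$$\eta^*:=\min_x\{cx+Q(x):\ x\in X\},\qquad Q(x):=\mathbb E_\omega[v(\omega-Tx)],\tag{1}$$

with second-stage value function

$$v(s):=\min_y\{qy:\ Wy=s,\ y\in Y\},\qquad s\in\mathbb R^m.\tag{2}$$

The decision $x$ is taken before the random vector $\omega$ is observed, and the recourse action $y$ afterwards. Each component of $y$ ranges over $\mathbb Z_+$, $\mathbb R_+$, $\{0,1\}$ or $[0,1]$. We call variables of the first two types *unbounded*.

Integer variables make $Q$ non-convex. A standard remedy is to replace $Q$ by a convex function $\hat Q$. The resulting solution has an optimality gap of at most $2\|Q-\hat Q\|_\infty$, where the supremum is taken over $X$. Van der Laan and Romeijnders [2018] propose the generalized $\alpha$-approximations $\tilde Q_\alpha$ for this purpose, and prove that

$$\|Q-\tilde Q_\alpha\|_\infty\le C(W,q)\,m/\sigma.\tag{3}$$

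Here $\sigma$ measures the variability of $\omega$, see Section 2.1. They point out that the constant is unknown and may be large.

The bound (3) is informative for a fixed model as $\sigma\to\infty$. The purpose of the method, however, is to handle large models, and in their experiments the same values of $\sigma$ are used while the model grows. For sparse models, the LP-relaxation already has error $O(m)$, so the relevant quantity is the error *per row*. Does it become small at a level of variability that does not depend on $m$?

We answer this question under Assumptions (A1)–(A4) below. Our contributions are the following.

- We introduce entropic approximations. Up to any fixed error per row, and for fixed parameters, they are continuous recourse models of size $O(m)$.
- For separable recourse matrices, which include banded and planar ones, we bound their error per row by $O(\log\log\sigma/(\log\sigma)^{1/4})$, uniformly in $m$. This requires a quasi-polynomial bound on the magnitude of the model. No assumption is made on subdeterminants or degeneracy, and the components of $\omega$ may be dependent.
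- We show that a rate $o(1/\log\sigma)$ is impossible on this class. Thus, the variability needed for an error $\delta$ per row is exponential in a power of $1/\delta$ in the worst case. Moreover, the constant in (3) can be exponential in $m$, whichever convex approximation is used.
- For all matrices satisfying our assumptions, we show that $\sigma\ge m^K$ suffices for a given error per row, with $K$ independent of $m$. Models built on expander graphs show that $\sigma$ of order $\sqrt m$ does not.
- We give a banded model on which the shifted LP-relaxation and all generalized $\alpha$-approximations have a constant error per row once $m$ is of order $\sigma^2$.

Section 2 reviews earlier work. Section 3 defines the approximations and states the error bound, which is proved in Section 4. Section 5 contains the lower bounds, and Section 6 concludes.

The following assumptions are in force throughout.

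**(A1)** $W$ is integer and has no zero column, and all its rows and columns have $\ell_1$-norm at most $D$. Costs are scaled such that $\|q\|_\infty\le1$.

**(A2)** For every row $i$, the matrix $W$ contains the slack columns $e_i$ and $-e_i$. Both have unbounded variables, at least one of which is continuous.

**(A3)** $v(s)>-\infty$ for all $s$.

**(A4)** $\omega$ has a density $f$ and a finite mean, and the total variations in (5) are finite.

The letter $C$ denotes constants that depend only on $D$. By (A1), there are at most $Dm$ columns. By (A2), $v$ belongs to the class $\mathcal G$ of Borel functions $g$ satisfying

$$|g(s+te_i)-g(s)|\le2+|t|\qquad\text{for all }s,t,i.\tag{4}$$

## 2 Literature review

### 2.1 Total variation error bounds

Let $|\Delta|f_i(\cdot|\omega_{-i})$ be the total variation of the conditional density of $\omega_i$ given the other components. We define the *variability* $\sigma$ by

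$$\frac m\sigma:=\sum_{i=1}^m\mathbb E_{\omega_{-i}}\big[|\Delta|f_i(\cdot|\omega_{-i})\big].\tag{5}$$

The uniform distribution on $[-\sigma,\sigma]^m$ has variability $\sigma$. For i.i.d. normal components, $\sigma$ is $\sqrt{\pi/2}$ times the standard deviation.

Table 1: Error per row of convex approximations.

| Model class | Reference | Error per row |
|---|---|---|
| Simple integer recourse | Klein Haneveld et al. [2006] | $O(1/\sigma)$ |
| Totally unimodular integer recourse | Romeijnders et al. [2015] | $O(1/\sigma)$ |
| General MIR | Romeijnders et al. [2016], Van der Laan and Romeijnders [2018] | $C(W,q)/\sigma$ |
| Separable MIR of moderate magnitude | Corollary 1 | $O(\log\log\sigma/(\log\sigma)^{1/4})$ |

The first two bounds in Table 1 are uniform in $m$, because in those models integrality amounts to rounding each row separately. For general models, Van Beesten and Romeijnders [2022] show that $C(W,q)$ scales linearly in $\|q\|_1$. Their constant contains a sum of determinants over the dual feasible bases. Kryeziu [2026] bounds the error of an arbitrary approximation on a box in terms of its residual and a centering defect. We are not aware of an earlier bound for general MIR models that vanishes uniformly in $m$.

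### 2.2 Asymptotic periodicity

The existing approximations of general models rest on the following result, which goes back to Gomory [1969].

**Lemma 1** [Romeijnders et al., 2016]. *Let all variables be unbounded. There are dual feasible basis matrices $B^k$, with dual solutions $\lambda^k$, whose cones $\Lambda^k=B^k\mathbb R^m_+$ cover $\mathbb R^m$. There are functions $\psi^k$, periodic with respect to $B^k\mathbb Z^m$, such that $v(s)=\lambda^ks+\psi^k(s)$ for all $s\in\Lambda^k$ sufficiently far from the boundary of $\Lambda^k$.*

The generalized $\alpha$-approximation is

$$\tilde Q_\alpha(x)=\mathbb E\Big[\max_k\{\lambda^k(\omega-Tx)+\psi^k(\omega-\alpha)\}\Big].$$

The shifted LP-relaxation uses the mean of $\psi^k$ instead of $\psi^k(\omega-\alpha)$. We need Lemma 1 only to show that both fail for large models.

For pure integer programs, Eisenbrand and Rothvoss [2026] and Ligthart [2026] prove that the value function is convex extensible on the cosets of a lattice. The period of that lattice is doubly exponential in $m$ in the worst case.

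We use two standard facts on (2), see Blair and Jeroslow [1977] and Cook et al. [1986].

- The minimum is attained, $v$ is lower semicontinuous and has an affine minorant, and there is a Borel selection of optimal solutions that is bounded on bounded sets.
- For each optimal solution at $s$, there is an optimal solution at $s'$ within distance $C_W(1+\|s-s'\|_\infty)$, where $C_W$ does not depend on $q$.

### 2.3 Tools from other fields

We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, and use their basic properties as in Cover and Thomas [2006]. The Donsker–Varadhan formula states that

$$\log\mathbb E_\mu[e^{\varphi}]=\sup_{\mu'}\big\{\mathbb E_{\mu'}[\varphi]-\mathrm{KL}(\mu'\|\mu)\big\}.\tag{6}$$

A random variable in $\mathbb Z_+$ with mean at most $a$ has entropy at most

$$\log(1+a)+a\log(1+1/a).\tag{7}$$

The first step of Lemma 4 is the mutual information argument of Russo and Zou [2016] and Xu and Raginsky [2017], combined with a martingale estimate as in Kontorovich [2014]. Lemma 5 combines Siegel's lemma with the count of small singular values of integer matrices used by Lück [1994]. The expander construction borrows the set cover encoding of Guruswami et al. [2005].

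## 3 Entropic approximations for two-stage mixed-integer recourse models

### 3.1 Entropic approximations

**Definition 1.** Partition the rows of $W$ into *blocks*. A column is *internal* if its nonzero entries lie in a single block, and *linking* otherwise. We call $W$ *$(c_0,\gamma)$-separable*, with $\gamma>0$, if for every $N\ge1$ there is a partition into blocks of at most $N$ rows with at most $c_0mN^{-\gamma}$ linking columns.

**Example 1.** Suppose that the nonzero entries of each column lie within $w$ consecutive rows. Cutting after every $N$ rows shows that $W$ is $(wD,1)$-separable.

Suppose instead that the row–column incidence graph is planar, or excludes a fixed minor. Then deleting $O(m/\sqrt N)$ vertices leaves components of at most $N$ vertices [Lipton and Tarjan, 1980; Alon et al., 1990]. Taking the deleted rows as singleton blocks shows that $W$ is separable with $\gamma=1/2$. ◇

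Fix a partition. For a block $\beta$, let $v_\beta$ be the value function (2) formed by its rows and internal columns. Slack columns are internal, so $v_\beta$ satisfies (4). Let $u$ denote the linking variables, $q_0$ their costs, and $A_\beta$ their coefficients in block $\beta$. Then

$$v(s)=\min_u\Big\{q_0u+\sum_\beta v_\beta(s_\beta-A_\beta u)\Big\}.$$

**Definition 2.** Let $p$ and $N$ be positive integers, let $\kappa:=\sqrt p$, and let all blocks have at most $N$ rows. For a block with $b$ rows, let $\zeta$ be uniform on $[-N,N]^b$, and define

$$\Gamma_\beta(\lambda):=\inf_{a\in\mathbb R^b}\Big\{-\kappa\log\mathbb E\exp\Big(-\frac{v_\beta(a+\zeta)-\lambda(a+\zeta)}{\kappa}\Big)\Big\},\tag{8}$$

$$V_\beta(s):=\sup_\lambda\{\lambda s+\Gamma_\beta(\lambda)\}.$$

The *entropic approximation* of $Q$ is $\hat Q(x):=\mathbb E[\hat v(\omega-Tx)]$, where

$$\hat v(s):=\inf_{u\in U}\Big\{q_0u+\sum_\beta V_\beta(s_\beta-A_\beta u)\Big\},$$

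and $U$ is the convex hull of the domain of $u$.

The function $\hat Q$ is convex. Like the shifted LP-relaxation, $V_\beta$ adds an average cost of integrality to each linear function $\lambda s$. There are two differences: all prices $\lambda$ are used, not only dual vertices, and the average is a local exponential one.

Call a pair $(S,Z)$ of random vectors in $\mathbb R^b$ *admissible* if $Z$ takes finitely many values, $\|S-Z\|_\infty\le N$, and the *entropy deficit*

$$\operatorname{def}(S|Z):=b\log(2N)-h(S|Z)$$

is finite. The deficit is the expected relative entropy of $S$, given $Z$, with respect to the uniform distribution on $Z+[-N,N]^b$. In particular, it is non-negative.

**Lemma 2.** *The function $V_\beta$ is finite, and*

$$V_\beta(s)=\inf\{\mathbb E[v_\beta(S)]+\kappa\operatorname{def}(S|Z):\ (S,Z)\text{ admissible},\ \mathbb E[S]=s\}.$$

*Proof.* The right-hand side is convex in $s$, since admissible pairs can be mixed and $h(S|Z)$ is concave under mixing. It is finite, since we can take $S=s+\zeta$ and since $v_\beta$ has an affine minorant. By (6), the infimum of $\mathbb E[v_\beta(S)-\lambda S]+\kappa\operatorname{def}(S|Z)$ over all admissible pairs is $\Gamma_\beta(\lambda)$. Hence $V_\beta$ is the biconjugate of the right-hand side, and a finite convex function equals its biconjugate. □

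By (A3), some $\lambda$ satisfies $\lambda w_j\le q_j$ for all columns $w_j$ with unbounded variables. This $\lambda$ yields an affine minorant of $\hat v$, and $u=0$ yields an upper bound of linear growth. Thus $\hat Q$ is finite.

### 3.2 A continuous recourse model of linear size

**Proposition 1.** *For every $\eta>0$ and every block there are pairs $(s_k,F_k)$, whose number is bounded in terms of $D,p,N,\eta$, such that*

$$V'_\beta(s):=\min_{y,\pi\ge0}\Big\{\sum_jq_jy_j+\sum_kF_k\pi_k:\ \sum_jw_jy_j+\sum_ks_k\pi_k=s,\ \sum_k\pi_k=1\Big\}$$

*satisfies $V_\beta\le V'_\beta\le V_\beta+\eta$. Here $j$ runs over the unbounded internal variables of the block.*

*Proof.* Let $\Lambda:=\{\lambda:\lambda w_j\le q_j\text{ for all such }j\}\subset[-1,1]^b$. If $\lambda w_j>q_j$, then translating $a$ by multiples of $w_j$ shows that $\Gamma_\beta(\lambda)=-\infty$.

Let $\lambda\in\Lambda$, let $A$ be the matrix of internal columns, and let $y$ be optimal for $v_\beta(a)$. There is an integer $R=R(D,N)\ge1$ such that every point of $a+[-N,N]^b$ has an optimal solution within sup-distance $R$ of $y$. We may subtract $z:=(\lfloor y\rfloor-R)^+$ from all these solutions. Since $qz\ge\lambda Az$, replacing $a$ by $a-Az=A(y-z)$ does not increase the expression in (8). Hence we may assume that $\|a\|_\infty\le D(R+1)$.

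On this compact set of pairs $(a,\lambda)$, the expression in (8) is Lipschitz, with a constant depending only on $D,p,N$. Take a sufficiently fine finite net $(a_k,\lambda_k)$. Let $S_k$ have a density proportional to $\exp(-(v_\beta(t)-\lambda_kt)/\kappa)$ on $a_k+[-N,N]^b$, and put

$$s_k:=\mathbb E[S_k],\qquad F_k:=\mathbb E[v_\beta(S_k)]+\kappa\operatorname{def}(S_k|a_k).$$

Then $F_k-\lambda_ks_k$ is the value of the expression in (8) at $(a_k,\lambda_k)$. Together with (6), this gives

$$\Gamma_\beta(\lambda)\le\min_k\{F_k-\lambda s_k\}\le\Gamma_\beta(\lambda)+\eta,\qquad\lambda\in\Lambda.$$

The claim follows by LP duality. □

Using $V'_\beta$ changes $\hat Q$ by at most $\eta m$. For fixed $D,p,N,\eta$, the result is a continuous recourse model with $O(m)$ variables and constraints. Its coefficients involve only mixed-integer programs with at most $N$ rows.

### 3.3 Error bound

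We need a measure for the size of the linking variables. Let $G\ge1$ be such that, for every $s$, problem (2) has an optimal solution in which the variables of the columns with two or more nonzero entries sum to at most $G(m+\|s\|_1)$. The *magnitude* of the model is

$$M:=G\Big(1+\sup_{x\in X}\frac{\mathbb E\|\omega-Tx\|_1}m\Big).$$

If $q\ge0$ and those columns cost at least $q_{\min}>0$, then we can take $G=2/q_{\min}$, since $v(s)\le2m+\|s\|_1$. In that case, $M$ is essentially the average absolute value of a right-hand side.

**Theorem 1.** *Assume (A1)–(A4). Let $p\ge5$ and $N\ge2^p\ge200Dp$. Consider a partition into blocks of at most $N$ rows with $\varepsilon m$ linking columns. Then*

$$\frac{\|Q-\hat Q\|_\infty}m\le C\left(\frac{\log p}{\sqrt p}+\sqrt p\;\varepsilon\log\Big(2+\frac{MN}\varepsilon\Big)+\frac{N^{20p}}\sigma\right),$$

*where $C$ depends only on $D$, and the middle term is zero if $\varepsilon=0$.*

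The proof is given in Section 4. Our main conclusions follow by choosing the parameters.

**Corollary 1.** *Assume (A1)–(A4).*

*(i) Let $W$ be $(c_0,\gamma)$-separable and let $\log M\le(\log\sigma)^a$, with $a\ge1$. There are constants $C'$ and $\sigma_0$, depending only on $D,c_0,\gamma,a$, such that for $\sigma\ge\sigma_0$ an entropic approximation satisfies*

$$\|Q-\hat Q\|_\infty\le C'\,m\,\frac{\log\log\sigma}{(\log\sigma)^{1/4}}.$$

*(ii) For every $\delta>0$ there is a $K=K(\delta,D)$ such that, for every $W$ with $m\ge2$ rows and all $\sigma\ge m^K$, an entropic approximation satisfies $\|Q-\hat Q\|_\infty\le\delta m$.*

*Proof.* For (i), take $p=\lfloor\sqrt{(\log_2\sigma)/21}\rfloor$ and $N=2^p$. The last term in Theorem 1 is at most $\sigma^{-1/21}$. The middle term is increasing in $\varepsilon$, and $\varepsilon\le c_02^{-\gamma p}$, so it is $O(2^{-\gamma p}p^{2a+1})$. Hence the first term dominates.

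For (ii), fix $p$ such that the first term contributes at most $\delta/2$. Use a single block, with $N=\max\{m,2^p\}\le m^p$. Then $\varepsilon=0$ and $N^{20p}\le m^{20p^2}$. □

## 4 Performance guarantee of the entropic approximations

The difficult inequality is $Q\le\hat Q+\text{error}$. By Lemma 2, $V_\beta(s)$ is the cost of a mixture of nearly uniform right-hand sides, but these may lie arbitrarily far from $s$. In Section 4.2 we move them together by integer translations, losing little entropy. The remaining deviations are centered and independent across blocks, and Section 4.1 shows that noise absorbs such deviations. Section 4.3 combines these results.

### 4.1 Absorbing small perturbations

For a random vector $S$ with density $f_S$, let

$$\mathrm{TV}_i(S):=\sup_{t>0}\|f_S(\cdot+te_i)-f_S\|_1/t.$$

Adding an independent vector does not increase $\mathrm{TV}_i$, and $\sum_i\mathrm{TV}_i(\omega)\le m/\sigma$.

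**Lemma 3.** *Let $g\in\mathcal G$, and let $S$ be integrable with a density. Let $\nu$ be centered, independent of $S$, and zero outside a fixed set $P$ of $k$ coordinates. Then*

$$\big|\mathbb E[g(S+\nu)]-\mathbb E[g(S)]\big|\le3\,\mathbb E\Big[(k+\|\nu\|_1)\sum_{i\in P}|\nu_i|\,\mathrm{TV}_i(S)\Big].$$

*Proof.* Let $\bar g(s)$ be the average of $g$ over the unit cube centered at $s$ in the coordinates $P$. By (4), $|g-\bar g|\le3k$, and $|\partial_i\bar g|\le3$ for $i\in P$.

For $t\in\mathbb R^P$, put $\tau(t):=\sum_{i\in P}|t_i|\mathrm{TV}_i(S)$, so that $\|f_S(\cdot-t)-f_S\|_1\le\tau(t)$. Shifting $S$ by $t$ therefore changes the expectation of $g-\bar g$ by at most $3k\tau(t)$. Likewise, each partial derivative of $\Phi(t):=\mathbb E[\bar g(S+t)]$ differs from its value at zero by at most $3\tau(t)$. Hence

$$|\Phi(t)-\Phi(0)-\nabla\Phi(0)t|\le3\|t\|_1\tau(t).$$

Substitute $t=\nu$ and use $\mathbb E[\nu]=0$. □

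Suppose that $\nu$ has independent centered components with variances at most $a^2$, where $a\ge1$. Applying Lemma 3 one coordinate at a time gives

$$\big|\mathbb E[v(\omega-Tx+\nu)]-Q(x)\big|\le6a^2m/\sigma.\tag{9}$$

From now on, $\xi$ and $\xi'$ are standard normal vectors, independent of each other and of everything else. We measure the *roughness* of a random vector $S$ by

$$J(S):=I(\xi;S+\xi).$$

**Lemma 4.** *Let $g\in\mathcal G$ and let $S\in\mathbb R^m$ be bounded. Let $\rho$ be independent of $S$, with independent centered components in $[-1,1]$. Then*

$$\mathbb E[g(S+\xi-\xi')]\le\mathbb E[g(S+W\rho)]+C\sqrt{mJ(S)}.$$

*Proof.* We first treat $\rho=0$. Fix $z$ and reveal the components of $\xi$ one at a time. By (4), Jensen's inequality and symmetry, each martingale difference of $g(z-\xi)$ has a conditional moment generating function of at most

$$\mathbb E\cosh\big(t(2+|\xi_1-\xi_1'|)\big)\le\tfrac12\cosh(4t)+\tfrac12\mathbb E\cosh\big(2t(\xi_1-\xi_1')\big)\le e^{8t^2}.$$

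Apply (6) to the conditional law of $\xi$ given $S+\xi=z$, and average over $z$. For every $t>0$, we obtain

$$t\big(\mathbb E[g(S+\xi-\xi')]-\mathbb E[g(S)]\big)\le J(S)+8mt^2.$$

Hence the difference of the expectations is at most $6\sqrt{mJ(S)}$.

Now apply this to $S+W\rho$, whose roughness is at most $J(S)$ by data processing. It remains to remove $W\rho$ from $\mathbb E[g(S+W\rho+\xi-\xi')]$.

The logarithmic gradient of the density of $S+\xi$ at $z$ is $-\mathbb E[\xi\,|\,S+\xi=z]$. By (6) with linear $\varphi$, the squared norm of this conditional mean is at most twice the relative entropy of the conditional law of $\xi$ with respect to its unconditional law. By the Cauchy–Schwarz inequality,

$$\sum_i\mathrm{TV}_i(S+\xi)\le\sum_i\mathbb E\big|\mathbb E[\xi_i\,|\,S+\xi]\big|\le\sqrt{2mJ(S)}.$$

By Lemma 3, removing $\rho_jw_j$ changes the expectation by at most $6D\sum_i|w_{ij}|\mathrm{TV}_i(S+\xi)$. The sum over $j$ is at most $6D^2\sqrt{2mJ(S)}$. □

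### 4.2 Localizing a block

In this section, $A$ is the matrix of internal columns of a block with $b\le N$ rows, and $p,N$ are as in Theorem 1. We write $A_L$ for the submatrix with column set $L$.

The next lemma is the arithmetic input. It says that long kernel vectors and small singular values together occupy few dimensions.

**Lemma 5.** *Let $L\subset L'$ be sets of columns. There are subspaces $F,F'\subset\mathbb R^L$ with the following properties.*

*(i) $F\subset\ker A_L$, and $F$ has a basis of integer vectors of sup-norm at most $N$.*

*(ii) $\dim F'\le|L'\setminus L|+2b\log D/\log N$.*

*(iii) For every $d\in\mathbb R^{L'}$, the restriction $d_L$ lies within sup-distance $N\|A_{L'}d\|_2$ of $F+F'$.*

*Proof.* Put $k_0:=b\log D/\log N$. Suppose that a set of columns has rank $r$ and nullity $k>k_0$. There are $(N+1)^{r+k}$ coefficient vectors with entries in $\{0,\dots,N\}$. On $r$ independent rows, their images take at most

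$$(DN+1)^r\le D^b(N+1)^r<(N+1)^{r+k}$$

values. Hence there is a nonzero integer kernel vector of sup-norm at most $N$. Deleting a column in its support lowers the nullity by one.

Starting from $L$, repeat this until the nullity is at most $k_0$. The vectors found are linearly independent. Their span $F$ has codimension at most $k_0$ in $\ker A_L$, and thus at most $k_0+|L'\setminus L|$ in $\ker A_{L'}$.

The matrix $A_{L'}$ has at most $b$ nonzero singular values, each at most $D$. The product of their squares is a positive integer, being up to sign a coefficient of the characteristic polynomial of $A_{L'}^\top A_{L'}$. So at most $k_0$ of them are below $1/N$.

Take the span of the corresponding right singular vectors and a complement of $F$ in $\ker A_{L'}$, and let $F'$ be its restriction to the coordinates $L$. The component of $d$ along the remaining right singular vectors has Euclidean norm at most $N\|A_{L'}d\|_2$. □

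**Lemma 6.** *Let $y$ be a bounded random vector in the domain of the internal variables, with mean $\bar y$, and let $(Ay,Z)$ be admissible. There are a set $L$ of unbounded variables and a random vector $y'$ in the same domain such that:*

*(i) If $j\in L$, then $y'_j\le\bar y_j/2$. If $j\notin L$, then $y'_j\le y_j$ and $\bar y_j\le N^{3p+3}$. Bounded variables are unchanged.*

*(ii) $\|Ay'-\mathbb E[Ay']\|_\infty\le N^{3p+4}$.*

*(iii) $J(Ay')\le\operatorname{def}(Ay|Z)+Cb\,(\log p)/p$.*

*Proof.* **Scales.** One of the $p$ intervals $(N^{3r},N^{3r+3}]$, $r=1,\dots,p$, contains at most $Db/p$ of the numbers $\bar y_j$. Denote it by $(K,K']$, and put

$$L:=\{j:\bar y_j>K'\},\qquad L':=\{j:\bar y_j>K\}.$$

Since $N\ge2^p$, Lemma 5 gives subspaces $F,F'$ with $\dim F'\le Cb/p$.

Let $a_j:=\bar y_j$ on $L$, $a_j:=K'$ on $L'\setminus L$, and $a_j:=K$ elsewhere. The integers $k_j:=\lfloor y_j/(pa_j)\rfloor$ have means at most $1/p$. By (7), the vector $k$ has entropy at most $Cb(\log p)/p$.

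**Classes.** Each value of $(Z,k)$ defines a *cell*: the set of points $y$ in the domain with $\|Ay-Z\|_\infty\le N$ and the given integers $k_j$. The difference $d$ of two points in one cell satisfies $|d_j|\le pa_j$ and

$$\|A_{L'}d_{L'}\|_\infty\le2N+DpK\le2DpK.$$

By Lemma 5, $d_L$ is within sup-distance $2DpN^{3/2}K\le K'/100$ of $F+F'$. Consider the seminorm

$$|d_L|_F:=\min_{z\in F}\max_{j\in L}|d_j-z_j|/\bar y_j.$$

In this seminorm, $d_L$ has size at most $p$ and is within $1/100$ of $F'$. By the usual volume argument, the ball of radius $p+1$ in $F'$ is covered by $(500p)^{\dim F'}$ balls of radius $1/100$. Hence each cell splits into at most that many Borel *classes* of diameter at most $1/25$.

Let the random variable $\mathcal C$ record $Z$, $k$ and the class containing $y$. Then

$$H(\mathcal C|Z)\le Cb\,(\log p)/p.\tag{10}$$

**Translation.** Fix a point $y^{\mathcal C}$ in each class. Choose, measurably, a vector $z\in F$ with $|y_j-y_j^{\mathcal C}-z_j|\le\bar y_j/25$ for all $j\in L$. Rounding its coefficients in the basis of Lemma 5(i) gives an integer vector $z'\in\ker A_L$ with $\|z-z'\|_\infty\le DN^2$. Define

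$$y'_j:=\begin{cases}y_j-z'_j-\lfloor y_j^{\mathcal C}\rfloor+\lfloor\bar y_j/4\rfloor,&j\in L,\\ y_j-k_jpa_j,&j\notin L.\end{cases}$$

The vector $y'-y$ is integer. For $j\in L$ we have $\bar y_j>N^6$, so

$$|y'_j-\bar y_j/4|\le\bar y_j/25+DN^2+2\le\bar y_j/4.$$

For $j\notin L$ we have $0\le y'_j\le y_j$, and $k_j=0$ if the variable is bounded. Thus $y'$ lies in the domain and (i) holds.

Since $A_Lz'=0$, the difference $Ay'-Ay$ depends only on $\mathcal C$. Moreover,

$$Ay'=A_L\lfloor\bar y_L/4\rfloor+A(y-y^{\mathcal C})+Ar$$

for a vector $r$ with entries in $[0,pK']$. So $Ay'$ is within sup-distance $2N+DpK'\le N^{3p+4}/2$ of a constant vector, which proves (ii).

**Roughness.** Since $\xi$ is independent of $\mathcal C$,

$$J(Ay')\le I(\xi;Ay'+\xi\,|\,\mathcal C)=h(Ay+\xi\,|\,\mathcal C)-h(Ay\,|\,\mathcal C).$$

The first entropy is at most $h(Ay-Z+\xi)$. Bound the entropy of each coordinate by its cross-entropy with the density proportional to $\exp(-\operatorname{dist}(t,[-N,N])/\sqrt N)$. This gives

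$$h(Ay+\xi\,|\,\mathcal C)\le b\log(2N)+2b/\sqrt N.$$

The second entropy is at least $h(Ay|Z)-H(\mathcal C|Z)$. Now (iii) follows from (10). □

### 4.3 Proof of the error bound

*Proof of Theorem 1.* We prove the two inequalities separately.

**Upper bound on $\hat Q$.** We may assume $\varepsilon>0$; otherwise the terms involving $u$ below are absent. Fix $s$, and let $\zeta$ be uniform on $[-N,N]^m$. Select measurably an optimal solution for $v(s+\zeta)$ that obeys the bound defining $G$. Let $u$ be its linking part, rounded down. By (4),

$$q_0u+\sum_\beta v_\beta(s_\beta+\zeta_\beta-A_\beta u)\le v(s+\zeta)+(1+3D)\varepsilon m.$$

The pairs $Z_\beta:=s_\beta-A_\beta u$ and $S_\beta:=Z_\beta+\zeta_\beta$ are admissible. Since the $\zeta_\beta$ are independent,

$$\sum_\beta\operatorname{def}(S_\beta|Z_\beta)\le\sum_\beta I(\zeta_\beta;u)\le I(\zeta;u)\le H(u).$$

By (7) and concavity,

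$$H(u)\le\varepsilon m\left(1+\log\Big(1+\frac{G(m+\|s\|_1+mN)}{\varepsilon m}\Big)\right).$$

Using $\mathbb E[u]\in U$ in the definition of $\hat v$, Lemma 2 yields

$$\hat v(s)\le\mathbb E[v(s+\zeta)]+(1+3D)\varepsilon m+\kappa H(u).$$

Substitute $s=\omega-Tx$ and take expectations. Jensen's inequality and (9) give

$$\hat Q(x)\le Q(x)+6N^2m/\sigma+C\sqrt p\,\varepsilon m\log(2+MN/\varepsilon).\tag{11}$$

**Upper bound on $Q$.** Fix $s$ and $\eta>0$. By Lemma 2, there are $u\in U$ and random internal vectors $y_\beta$, as in Lemma 6, with the following property. The vector $\bar y$ consisting of $u$ and the means $\mathbb E[y_\beta]$ satisfies

$$W\bar y=s,\qquad q\bar y+\kappa\mathcal E\le\hat v(s)+\eta,\tag{12}$$

where $\mathcal E\ge0$ is the sum of the entropy deficits of the blocks.

Apply Lemma 6 to each block, and draw the vectors $y'_\beta$ independently. Together with zeros in the linking coordinates, they form a vector $y'$. For $S:=Wy'$, independence gives

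$$J(S)\le\mathcal E+Cm(\log p)/p.\tag{13}$$

Put $\theta:=N^{-3p-4}$ and $\tau:=N^{6p+10}$. Let $\zeta$ now be uniform on $[-\tau,\tau]^m$, independent of $y'$, and let $y^\circ$ be an optimal solution for $v(s+\zeta/\theta)$.

Let $d_j:=\theta\,\mathbb E[y'_j]$ for the internal variables outside the sets $L$, and $d_j:=0$ for all other variables. Then $0\le d_j\le1/N$. By Lemma 6(i),

$$z:=(1-\theta)\bar y+\theta y^\circ+d-\mathbb E[y']\ge0.$$

Given $\zeta$, round the components of $z$ to adjacent integers, without bias, independently of each other and of $y'$. Write the result as $z+\rho$, and put $y:=y'+z+\rho$. Then

$$Wy=s+\zeta+Wd+(S-\mathbb E[S])+W\rho.$$

The vector $y$ belongs to $Y$, except that a bounded internal variable may exceed its bound. For such a variable $z_j=\theta y_j^\circ\le\theta$, so it receives an additional unit with probability at most $\theta$. Removing these units and using (4) gives

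$$\mathbb E[v(Wy)]\le\mathbb E[qy]+C\theta m\le(1-\theta)q\bar y+\theta\,\mathbb E[v(s+\zeta/\theta)]+Cm/N.\tag{14}$$

Lemma 4, applied conditionally on $\zeta$, yields

$$\mathbb E\big[v\big(s+\zeta+Wd+(S-\mathbb E[S])+\xi-\xi'\big)\big]\le\mathbb E[v(Wy)]+C\sqrt{mJ(S)}.\tag{15}$$

We remove two terms from the left-hand side of (15).

- The term $S-\mathbb E[S]$ is removed one block at a time. We have $\mathrm{TV}_i(\zeta)=1/\tau$. By Lemmas 3 and 6(ii), a block with $b\le N$ rows contributes at most $6b^2N^{6p+8}/\tau\le6b/N$.
- By (4), the function $t\mapsto\mathbb E[v(t+\zeta)]$ is 2-Lipschitz in each coordinate. So removing $Wd$ contributes at most $2D^2m/N$.

Furthermore, $C\sqrt{mJ(S)}\le\kappa J(S)/2+C^2m/(2\kappa)$ and $1-\theta\ge1/2$. Combining (12)–(15) and letting $\eta\to0$, we obtain for every $s$ that

$$\mathbb E[v(s+\zeta+\xi-\xi')]\le(1-\theta)\hat v(s)+\theta\,\mathbb E[v(s+\zeta/\theta)]+Cm\frac{\log p}{\sqrt p}.$$

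Substitute $s=\omega-Tx$, take expectations, and apply (9) on both sides. This gives

$$(1-\theta)Q(x)\le(1-\theta)\hat Q(x)+Cm\frac{\log p}{\sqrt p}+\frac{12\tau^2}\theta\cdot\frac m\sigma.$$

Since $\tau^2/\theta=N^{15p+24}\le N^{20p}$, this inequality and (11) prove the theorem. □

## 5 Lower bounds

### 5.1 Set-up

In all instances below, the variables are unbounded, the costs are 0 or 1, and $X$ is an interval. The vector $\omega$ is uniform on $[-\sigma,\sigma]^m$, with $\sigma$ a positive integer. Assumptions (A1)–(A4) hold with an absolute constant $D$.

Some rows are designated *lattice rows*, and $\phi(s)$ denotes the sum of $\operatorname{dist}(s_i,\mathbb Z)$ over these rows. Their right-hand sides do not depend on $x$.

Two instances contain a *pool*. This consists of $n$ rows with right-hand sides $r_t=\omega_t+x$, and continuous columns $e_t$ and $\pm(e_t-e_{t+1})$ of cost 0 and $-e_t$ of cost 1. If the other columns place a total load $\Theta$ on these rows, the pool costs $(\Theta-\sum_tr_t)^+$. Note that $\mathbb E|\sum_tr_t-nx|\le\sigma\sqrt n$.

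In both of these instances, there is an optimal solution with load $O(n)$ and with each transfer of size $O(n+\|r\|_1)$. Hence $M=O(m\sigma)$.

### 5.2 Failure of the existing approximations

**Proposition 2.** *For every even $m\ge2(48\sigma)^2$, there is a banded model with entries in $\{0,\pm1\}$ and $M=O(m\sigma)$ on which the shifted LP-relaxation and every generalized $\alpha$-approximation have error at least $m/96$.*

*Proof.* Take $n=m/2$ lattice rows and a pool of $n$ rows, and let $X=[0,1]$. Lattice row $t$ has integer columns $\pm e_t$ of cost 0. It has a continuous variable $b_t$ of cost 1 with coefficient $-1$. It also has a continuous variable $a_t$ of cost 0, with coefficient 1 in this row and in pool row $t$. Interleaving the rows makes the matrix banded, and

$$v(s,r)=\min_{a,b\ge0}\Big\{\sum_tb_t+\Big(\sum_ta_t-\sum_tr_t\Big)^+:\ a_t-b_t\equiv s_t\pmod1\Big\}.$$

Let $\{s_t\}$ be the fractional part of $s_t$. Since $t^+\ge t/2$,

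$$v(s,r)\ge\sum_t\min\big\{\tfrac12\{s_t\},\,1-\{s_t\}\big\}-\tfrac12\sum_tr_t.$$

Therefore $Q(1/4)\ge n/6-n/8=n/24$.

The LP-relaxation equals $(-\sum_tr_t)^+$, so each cone $\Lambda^k$ lies in $\{\sum_tr_t\ge0\}$ or in $\{\sum_tr_t\le0\}$. We have $v=0$ if $\sum_tr_t\ge n$, and $v=\phi(s)-\sum_tr_t$ if $\sum_tr_t\le0$. By Lemma 1 and periodicity, $\psi^k=0$ in the first case and $\psi^k=\phi$ in the second.

The two approximations thus equal $\mathbb E(n/4-\sum_tr_t)^+$ and $\mathbb E(\phi(\omega-\alpha)-\sum_tr_t)^+$. At $x=1/4$, both expressions in parentheses have mean zero and variance at most $n\sigma^2$. Hence the error is at least $n/24-\sigma\sqrt n\ge n/48$. □

For $m=2(48\sigma)^2$ and large $\sigma$, Corollary 1(i) applies to this model. So the entropic approximation has a vanishing error per row where the existing approximations do not.

### 5.3 Lower bounds for all convex approximations

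**Theorem 2.** *There are models as in Section 5.1, with $M=O(\sigma^3)$, that have the following properties.*

*(i) For $\sigma=2^\ell$ with $\ell$ sufficiently large, and every multiple $m$ of $2\ell+3$, there is a banded model in which every convex function differs from $Q$ by at least $m/(128(2\ell+3))$ somewhere on $X$.*

*(ii) For every multiple $\sigma$ of 960, there is a model with $m=21(32\sigma)^2$ rows in which every convex function differs from $Q$ by at least $m/336$ somewhere on $X$.*

*Proof.* If $Q$ violates midpoint convexity by $2\delta$, then its distance to every convex function is at least $\delta$.

**(i)** Let $P\le\sigma$ be a large, fixed power of two, and let $X=[P/4,3P/4]$. Take lattice rows $(i,k)$ for $i=1,2$ and $k=0,\dots,\ell$. Add a row 0 with right-hand side $s_0=\omega_0+\sigma x$. The columns are:

- (a) $\pm(2e_{i,k}-e_{i,k+1})$ for $k<\ell$, and $\pm Pe_{i,\ell}$, integer and of cost 0;
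- (b) $e_0+e_{i,0}$, with integer variable $y_i$ of cost 0;
- (c) $g_1e_{1,\ell}+g_2e_{2,\ell}$ for all nonzero $g\in\{0,\dots,P-1\}^2$, integer and of cost 1;
- (d) all slack columns, continuous and of cost 1, except that $e_0$ has cost 0.

Interleaving the two chains makes the matrix banded. Put $\chi_i(z):=\sum_k2^{k-\ell}z_{i,k}$. An integer vector $z$ on the lattice rows is generated by the columns (a) if and only if $\chi(z)\in P\mathbb Z^2$.

Let $s^\circ$ be a nearest integer vector to $s$ on the lattice rows, and let $t:=\chi(s^\circ)$. Define

$$\mathcal T:=\{a\in\mathbb R^2_+:\ a_1+a_2\le s_0/\sigma\}+P\mathbb Z^2.$$

The slack variables cost at least $\phi(s)$. Choosing $y_i<\sigma$ to cancel the fractional part of $t_i$, and using at most one column (c), shows that $v\le\phi+1$. If $t\in\mathcal T$, then the columns (a) and (b) suffice, and $v=\phi$.

Conversely, suppose that $v<\phi+1$. Then no column (c) is used, and $y_1+y_2<s_0+1$. The net slack on the lattice rows is $s-s^\circ+z$ for an integer vector $z$. Each $|z_{i,k}|$ is at most 1 plus the excess of the slack cost in that row over $\operatorname{dist}(s_{i,k},\mathbb Z)$. These excesses sum to less than 1, so $|\chi_i(z)|\le3$. Since $t-\chi(z)-y/\sigma\in P\mathbb Z^2$, the point $t$ is within sup-distance 4 of $\mathcal T$.

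Given all right-hand sides except those of rows $(1,\ell)$ and $(2,\ell)$, the vector $t$ is uniform modulo $P$ on a translate of $\mathbb Z^2$. Moreover, $|s_0/\sigma-x|\le1$. Counting lattice points in a triangle gives

$$Q(x)=\mathbb E[\phi]+1-\frac{x^2}{2P^2}+O(1/P),$$

uniformly in $\ell$. At $x=P/4,\,P/2,\,3P/4$, midpoint convexity is violated by $1/32-O(1/P)\ge1/64$. Taking $m/(2\ell+3)$ disjoint copies with a common $x$ proves the bound.

To bound $M$, note that we may take $y_i<P\sigma$, and that the variables of cost 1 sum to at most $2m+\|s\|_1$. The net coefficients of the chain columns follow a recursion that halves at each step. Hence $G=O(\sigma)$ and $M=O(\sigma^2)$.

**(ii)** Let $n=(32\sigma)^2$, $P=960$ and $X=[0,3]$. There is a 20-regular bipartite multigraph, with sides $\mathcal A$ and $\mathcal B$ of size $n$, in which any two sets of $n/4$ vertices on opposite sides are joined by an edge. Indeed, the union of 20 random perfect matchings fails to have this property with probability at most $4^n(3/4)^{5n}<1$.

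Take a lattice row for each edge, with continuous slack columns of cost 1 and integer columns $\pm Pe_i$ of cost 0. Add a pool with one row for each vertex of $\mathcal A$.

For every vertex and every nonzero $g\in\{0,\dots,P-1\}^{20}$, add an integer column with entries $g$ in the rows of the incident edges. For a vertex in $\mathcal B$, this column has cost 1. For a vertex in $\mathcal A$, it has cost 0 and an entry 3 in the pool row of that vertex. At most one column per vertex is ever needed.

Using only vertices of $\mathcal B$, or only vertices of $\mathcal A$, gives

$$Q(0)\le\mathbb E[\phi]+n+\sigma\sqrt n,\qquad Q(3)\le\mathbb E[\phi]+\sigma\sqrt n.$$

Now let $x=3/2$. Call an edge *lucky* if its right-hand side is within $3/2$ of $P\mathbb Z$. The expected number of lucky edges is $60n/P=n/16$. An unlucky edge with no used endpoint costs at least 1 more than its contribution to $\phi$.

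If a solution uses at least $3n/4$ vertices of $\mathcal A$, then the pool costs at least $3n/4-|\sum_tr_t-3n/2|$. Otherwise, the unused vertices of $\mathcal A$ have at least $3n/4$ neighbours. Each of these neighbours is used, or is incident to an edge with no used endpoint. Therefore,

$$Q(3/2)\ge\mathbb E[\phi]+3n/4-n/16-\sigma\sqrt n.$$

Midpoint convexity is thus violated by at least $n/4-n/16-2\sigma\sqrt n=n/8$. Since $m=21n$, the claim follows. □

Part (i) shows that the rate in Corollary 1(i) cannot be improved to $o(1/\log\sigma)$. Taking a single copy, it also shows that a bound of the form (3) requires

$$C(W,q)\ge\frac{2^{(m-3)/2}}{128\,m}$$

for some matrices with bounded $D$, whichever convex approximation is used. Part (ii) shows that separability cannot be dropped from Corollary 1(i), and that Corollary 1(ii) needs a power of $m$.

## 6 Conclusion

We have studied when variability convexifies large MIR models with sparse integer recourse matrices, bounded costs and slack variables in every row. For banded and planar matrices and moderate magnitudes, a fixed level of variability suffices for a given error per row, regardless of the size of the model. For general matrices in this class, the required variability is polynomial in the number of rows. The positive results need a new approximation, since those based on the Gomory relaxations of the full model can fail at large sizes.

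Our results are structural. The constants in Theorem 1 and Proposition 1 are large, and we do not claim that entropic approximations are efficient in practice. For a fixed model and $\sigma\to\infty$, the bound (3) is sharper than ours.

Two questions remain open. The first is the exact exponent of $\log\sigma$, which lies between $1/4$ and $1$. The second is whether the condition on the magnitude $M$ can be removed from Corollary 1(i).
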